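# Distributed Generalized Linear Bandits without a Known Context Distribution: A Gradient-Only Approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalized linear contextual bandits in dimension $d$, played by $M$ cooperating agents for $T$ rounds, with contexts drawn from a common unknown distribution. First, we construct pointwise confidence intervals from data spread over the agents. Only vectors are exchanged, and there is no condition on the local sample size or on the smallest eigenvalue of the design. We then use these intervals in a protocol that sends $\widetilde O(Md)$ bits in total. With $K$ arms its regret is $\widetilde O(\sqrt{vdMT}+\kappa d^2+M)$, where $v$ is the average curvature of the link at the best arm and $1/\kappa$ is the smallest curvature. For action sets of unrestricted size, the first term becomes $d\sqrt{vMT}$. The communication cost is optimal up to factors that are logarithmic in the problem size and polynomial in the parameter norm. For contextual problems, this cost was previously attained for linear rewards with a known or accurately estimated context distribution, while the cost for generalized linear rewards grew as $\sqrt T$.

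## 1 Introduction

### 1.1 Background and literature review

Recommendation platforms and multi-site trials often run the same contextual bandit problem at many locations. Pooling the observations of $M$ sites lowers the total regret by a factor of $\sqrt M$. Transmitting all observations is expensive, so a basic question is how little communication preserves this gain.

For linear rewards, Wang et al. (2020) obtained regret $\widetilde O(d\sqrt{MT})$. Their protocols transmit $\widetilde O(Md)$ numbers when the action set is fixed and $O(M^{1.5}d^3)$ numbers when it varies. The asynchronous protocols of He et al. (2022) and Fan et al. (2023) also exchange Gram matrices, and Yang et al. (2026) compress these matrices by sketching.

The closest work is Amani et al. (2023), which considers stochastic contexts. They showed that $\Omega(Md)$ bits are necessary. With $\widetilde O(Md)$ communication, they attained regret $\widetilde O(\sqrt{dMT})$ for finitely many arms. Their agents know the context distribution and compute population Gram matrices from it. They also give bounds for agents that hold an estimate of the distribution, and these depend on the accuracy of the estimate.

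Generalized linear rewards, such as clicks, are harder because the likelihood has no small sufficient statistic. For a single learner, the worst-case inverse curvature $\kappa$ can be confined to a lower-order term $\widetilde O(\kappa d^2)$ (Faury et al., 2020; Abeille et al., 2021). Jun et al. (2021) give pointwise confidence intervals for well-spread fixed designs, and Sawarni et al. (2024) study limited adaptivity. The distributed protocol of Li and Wang (2022) allows arbitrary contexts. Its regret is $\widetilde O(\kappa d\sqrt{MT})$, and its number of transmissions grows as $\sqrt T$.

### 1.2 Motivation and contributions

We ask whether $\widetilde O(Md)$ bits still suffice when the context distribution is unknown and the rewards are nonlinear. Within this budget an agent cannot receive even one Gram matrix. Its own Gram matrix is a poor substitute, because directions that matter to the network may never occur in its data.

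We make two contributions.

(1) We give an estimation procedure that uses $\widetilde O(Md)$ bits for any local sample size. One agent's Hessian serves as a preconditioner, as in Shamir et al. (2014), Jordan et al. (2019) and Hendrikx et al. (2020). We need only that this Hessian, after a small ridge is added, dominates the others. The resulting condition number is $\widetilde O(M)$. Variance reduction over agents (Johnson and Zhang, 2013; Xiao and Zhang, 2014; see also Khaled and Jin, 2023) absorbs it, since one full gradient already costs $M$ messages.

(2) We answer the question affirmatively, with no restriction on $M$ relative to $T$. Neither the communication cost nor the leading regret term depends on $\kappa$. For linear rewards and $K$ arms, the regret is $\widetilde O(\sqrt{dMT}+M)$, which is optimal even under unlimited communication when $MT\ge d^2$. To our knowledge, the result is new already in the linear case.

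### 1.3 Notations and organization

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=x^\top Ax$. The relation $a\lesssim a'$ means $a\le Ca'$ for an absolute constant $C$. Let $N=MT$, let $S\ge1$ bound the norm of the parameter, and let $K$ be the number of arms, with $K=d^2$ for unrestricted action sets. Put
$$\Lambda=S+\log(2dKN).$$
The notation $\widetilde O$ hides powers of $\Lambda$. The projection of a real number $z$ onto $[-S,S]$ is $[z]_S$.

Section 2 develops the confidence intervals. Section 3 gives the bandit protocol and a lower bound, and Section 4 concludes. The proofs are in the appendix.

## 2 Gradient-only confidence intervals

A covariate $x$ with $\|x\|\le1$ yields the response $y=g'(x^\top\theta^*)+\eta$, where $g$ is known and $\|\theta^*\|\le S$. Agent 1 is the master and reaches the other agents through the server.

In this section each agent holds $n\le T$ records $(x_s,c_s,y_s)$, and $m=Mn$. The pairs $(x_s,c_s)$ are i.i.d., and the responses are independent given these pairs. The number $c_s\in[-S,S]$ is an earlier estimate of $z_s=x_s^\top\theta^*$.

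The procedure takes a *level* $j\ge0$, which describes the accuracy of the earlier estimates. For $j\ge1$, define the event
$$\mathcal V=\{|z_s-c_s|\le2^{-j}\text{ for all }s\}.$$
For $j=0$, let $\mathcal V$ be the sure event.

At level 0 we use the penalized likelihood estimator
$$\theta^\circ=\arg\min_{\|\theta\|\le S}\ \sum_s\{g(x_s^\top\theta)-y_sx_s^\top\theta\}+\tfrac12\|\theta\|^2.\tag{1}$$
For higher levels, let $g_{c,\epsilon}$ agree with $g$ on $[c-\epsilon,c+\epsilon]$. On each side of this interval, continue it by the second-order Taylor polynomial of $g$ at the endpoint. For $j\ge1$ we use
$$\theta^\circ=\arg\min_{\theta\in\mathbb R^d}\ \sum_s\{g_{c_s,2^{-j}}(x_s^\top\theta)-y_sx_s^\top\theta\}+\tfrac12\|\theta\|^2.\tag{2}$$
On $\mathcal V$, this surrogate has the exact gradient at $\theta^*$ and almost constant curvature. The earlier error therefore enters only in a product with the current error. Gao et al. (2026) use gradient-preserving expansions in this way to stop errors from compounding across batches in streaming regression.

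To measure uncertainty, set $w(c)=1/\kappa$ at level 0, with $\kappa$ as in Assumption 1 below, and $w(c)=g''(c)$ at the other levels. Let
$$H_i=\sum_{s\text{ held by }i}w(c_s)x_sx_s^\top,\qquad H=I+\sum_{i=1}^MH_i.$$
We approximate $\|x\|_{H^{-1}}$ by random projections, following Spielman and Srivastava (2011). For $k\le q=\lceil54\Lambda\rceil$, define
$$\xi_k=H^{-1}\Big(\sigma_{k0}+\sum_s\sigma_{ks}\sqrt{w(c_s)}\,x_s\Big),\tag{3}$$
where the coordinates of $\sigma_{k0}\in\{\pm1\}^d$ and the $\sigma_{ks}$ are independent uniform signs. The master draws $\sigma_{k0}$, and the holder of record $s$ draws $\sigma_{ks}$.

Each of (1)–(3) minimizes a function $F=\sum_if_i+\frac12\|\cdot\|^2$ in which agent $i$ knows $f_i$. For (3), $f_i$ is quadratic with Hessian $H_i$.

Write $\phi_i=f_i+\|\cdot\|^2/(2M)$ and $\phi=F/M$. To minimize $F$ over a compact convex set $\mathcal K$, the master uses
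$$P=61(H_1+\gamma I),\qquad\gamma=120\Lambda^3,\qquad\nu=61\gamma.\tag{4}$$
In one *pass*, it collects $\nabla\phi(\bar\theta)$ at an anchor $\bar\theta\in\mathcal K$. Starting from $\theta_0=\bar\theta$, it performs $\tau=\lceil50\nu M\rceil$ steps
$$\theta_{t+1}=\Pi_{\mathcal K}^P\big(\theta_t-\tfrac1{10}P^{-1}u_t\big),\qquad u_t=\nabla\phi_{i_t}(\theta_t)-\nabla\phi_{i_t}(\bar\theta)+\nabla\phi(\bar\theta).\tag{5}$$
Here the $i_t$ are independent uniformly chosen agents, and $\Pi^P_{\mathcal K}$ is the projection in $\|\cdot\|_P$. The next anchor is the average of $\theta_0,\ldots,\theta_{\tau-1}$.

A *call* of the solver consists of $O(\Lambda)$ passes, with transmitted coordinates rounded to $O(\Lambda)$ bits. These are fixed by Lemma 2 with $D=e^{C_1\Lambda}$ and $\alpha=e^{-C_3\Lambda}$. The absolute constants $C_1,C_2,C_3$ used here and in Algorithm 1 are chosen sufficiently large, in this order. Finally, put
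$$b=12\Lambda,\qquad\beta_0=3Sb\sqrt d,\qquad\beta_j=15b(1+2^{-j}\sqrt d)\quad(j\ge1).$$

**Algorithm 1 (Gradient-only confidence intervals at level $j$).**

1. If $j\ge1$, solve (2) with one call over the ball of radius $D$.
2. If $j=0$, start from $a=0$ and repeat the following $\lceil C_2S\Lambda\rceil$ times.
   - In (1), replace $g$ by $g_{x_s^\top a,1}$ for record $s$. In (4), form $H_1$ with the weights $g''(x_s^\top a)$.
   - Call the solver over $\{\theta:\|\theta\|\le S,\ \|\theta-a\|\le1\}$, and let $a$ be its output.
3. Compute each $\xi_k$ with one call over the ball of radius $D$.
4. Round the results to Euclidean accuracy $1/(2N)$, and broadcast them as $\hat\theta,\hat\xi_1,\ldots,\hat\xi_q$.
5. Every agent uses the estimate $x^\top\hat\theta$ and the width
$$\rho(x)=2\beta_j\Big(\min\big\{1,\max_k|x^\top\hat\xi_k|\big\}+\frac2N\Big).$$

The analysis rests on two assumptions.

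**Assumption 1.** The function $g$ is three times differentiable, with $g''>0$ and $|g'''|\le g''$ on $\mathbb R$. On $[-S,S]$ it satisfies $1/\kappa\le g''\le1$.

**Assumption 2.** The noise is centered and satisfies $\mathbb E[e^{t\eta}\mid x]\le\exp\{t^2g''(x^\top\theta^*)\}$ for $|t|\le1$.

Assumption 1 is the usual generalized self-concordance condition. It gives
$$e^{-|z-z'|}\le g''(z')/g''(z)\le e^{|z-z'|}.\tag{6}$$
Hence $g(z+t)-g(z)-tg'(z)\le t^2g''(z)$ for $|t|\le1$, so Assumption 2 holds in the exponential family with cumulant function $g$. The two assumptions cover logistic rewards, and linear rewards with 1-sub-Gaussian noise.

**Theorem 1.** *Under Assumptions 1–2, Algorithm 1 sends $O(\Lambda^7Md)$ bits and has the following properties.*

*(i) For every fixed $x$ with $\|x\|\le1$,*
$$\mathbb P\big(\mathcal V\text{ holds and }|x^\top(\hat\theta-\theta^*)|>\rho(x)\big)\le e^{-8\Lambda}.$$

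*(ii) For an independent copy $(x,c)$ of $(x_1,c_1)$,*
$$\mathbb E[w(c)\rho(x)^2]\lesssim\Lambda\beta_j^2d/m.$$

*If $g(z)=z^2/2$ and $j\ge1$, one may replace $\beta_j$ by $b$ and $\mathcal V$ by the sure event.*

**Remark 1.** The theorem allows $n=1$ and singular designs. Once $2^{-j}\le1/\sqrt d$, the multiplier $\beta_j$ is $O(\Lambda)$, whereas a confidence ellipsoid would cost a factor $\sqrt d$.

## 3 Distributed generalized linear bandits

In each of $T$ rounds, every agent receives a nonempty finite subset $\mathcal X$ of the unit ball. These sets are drawn independently from an unknown distribution $\mathcal D$. The agents simultaneously choose arms from their sets and observe conditionally independent rewards. A compact action set can be replaced by a $1/N$-net, at a total cost of at most 1.

Let $z^*(\mathcal X)=\max_{x\in\mathcal X}x^\top\theta^*$, and define
$$R=\mathbb E\sum_{t\le T}\sum_{i\le M}\big\{g'(z^*(\mathcal X_{t,i}))-g'(x_{t,i}^\top\theta^*)\big\},\qquad v=\mathbb E\,g''(z^*(\mathcal X)).$$

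Between rounds, the agents exchange messages with a server without latency. We count the bits sent in both directions. Timing is not a free channel: given a public random seed, the bits charged to an agent must form a prefix-free description of its messages and their times. In our protocol, the seed fixes the whole schedule.

Exploration is restricted to a *core* $\mathcal C$ of the set $\mathcal A$ of surviving arms. A core is a subset of at most $K$ arms such that
$$\max_{x\in\mathcal A}|x^\top u|\le\Gamma\max_{x\in\mathcal C}|x^\top u|\quad\text{for all }u\in\mathbb R^d.\tag{7}$$
There are two cases.

- If every action set has at most $K$ arms, take $\mathcal C=\mathcal A$ and $\Gamma=1$.
- For unrestricted action sets, take $K=d^2$ and $\Gamma=\sqrt d$.

In the second case we apply the Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1) in the span of $\mathcal A$. It gives a distribution $\pi$ on at most $d(d+1)/2$ arms such that $(x^\top u)^2\le d\,\mathbb E_{x'\sim\pi}(x'^\top u)^2$ for all $x\in\mathcal A$ and all $u$. The support of $\pi$ is a core.

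The budget allows only polylogarithmically many policy updates, each described by polylogarithmically many vectors. This precludes sending the matrix-based exploration policies of Ruan et al. (2021). We instead sample uniformly from the pending core arms and retire the half with the smallest widths. Cohen et al. (2019) use a related logarithmic-round reweighting for a single fixed design.

Put $J=\lceil\log_2(4\sqrt d)\rceil$ and $L=\lfloor\log_2K\rfloor+1$. The algorithm describes a state for every possible action set $\mathcal X$. This state is a deterministic function of $\mathcal X$ and the past broadcasts, with ties broken by a fixed rule. An agent computes it only when it receives $\mathcal X$.

**Algorithm 2 (Distributed elimination).** Initially $\mathcal A=\mathcal X$. For epochs $r=1,2,\ldots$, until the horizon is reached:

1. Choose a core $\mathcal C$ of $\mathcal A$, set $c(x)=0$ on $\mathcal C$, and mark $\mathcal X$ active.
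2. For stages $j=0,\ldots,J$:
   - Set the pending set to $\mathcal B=\mathcal C$ if $\mathcal X$ is active, and to $\mathcal B=\emptyset$ otherwise.
   - Run $L$ *blocks*, each consisting of (a)–(c).

     (a) For $2^{r-1}$ rounds, each agent plays a uniform arm $x\in\mathcal B$ and records $(x,c(x),y)$. If $\mathcal B=\emptyset$, it plays any arm of $\mathcal A$ and records $(0,0,g'(0))$.

     (b) Run Algorithm 1 at level $j$ on these records.

     (c) Remove from $\mathcal B$ the $\lceil|\mathcal B|/2\rceil$ arms with the smallest $\rho(x)$. For each removed arm, set $c(x)=[x^\top\hat\theta]_S$.
   - If $\mathcal X$ is active, let $\bar\rho_j$ be the largest width with which an arm was removed in this stage. Mark $\mathcal X$ inactive if $\bar\rho_j>2^{-j-1}$.
3. If $\mathcal X$ is still active, find the minimum-norm $\tilde\theta$ with $|x^\top\tilde\theta-c(x)|\le\bar\rho_J$ on $\mathcal C$. If it exists, set
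$$\mathcal A\leftarrow\big\{x\in\mathcal A:\ x^\top\tilde\theta\ge\max_{x'\in\mathcal A}x'^\top\tilde\theta-4\Gamma\bar\rho_J\big\}.$$

For $g(z)=z^2/2$ we use a shorter version. Each epoch has the single stage $j=J=1$, with multiplier $b$, and no set is ever marked inactive.

**Theorem 2.** *Under Assumptions 1–2, for every $\mathcal D$, $M$ and $T$, Algorithm 2 sends $O(\Lambda^{10}Md)$ bits and satisfies*
$$R\lesssim\Lambda^3\Gamma\sqrt{vdMT}+\Lambda^{10}\kappa d^2+\Lambda^3M.$$
*For linear rewards, the shorter version has the same communication bound and satisfies*
$$R\lesssim\Lambda^3\big(\Gamma\sqrt{dMT}+M\big).$$

The next result carries the lower-bound argument of Amani et al. (2023) over to every link that we consider.

**Theorem 3.** *Let the rewards follow the exponential family with a cumulant function $g$ satisfying Assumption 1. Put $v_0=g''(0)$ and suppose $T\ge d^2/v_0$. If a protocol sends at most $Md/64$ bits in expectation, then on some two-armed instance with $v\le2v_0$,*
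$$R\ge\tfrac3{64}M\sqrt{v_0dT}.$$
*This holds even when $\mathcal D$ is known.*

**Remark 2.** At long horizons, $\widetilde O(Md)$ bits therefore give the full gain of $\sqrt M$, and $Md/64$ bits give none. Knowledge of $\mathcal D$ changes this threshold by at most powers of $\Lambda$.

**Remark 3.** Theorem 3 with one agent and horizon $N$ shows that the leading term for $\Gamma=1$ is optimal even for a centralized learner. A term of order $M$ is also necessary for linear rewards. With arms $\pm e_1$ and $\theta^*=\pm e_1$ chosen at random, the first round costs $M$ in expectation.

**Remark 4.** For logistic rewards $\kappa\ge e^S$. The powers of $S$ in Theorem 2 are then at most powers of $\log\kappa$.

## 4 Conclusion and discussions

We have shown that the communication needed for optimal cooperation in generalized linear bandits with stochastic contexts is $\widetilde\Theta(Md)$ bits, whether or not the context distribution is known. The protocol never transmits a matrix.

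Several questions remain. First, we have not optimized the powers of $\Lambda$, and we do not claim that the term $\kappa d^2$ is optimal. Second, each solver call uses $\widetilde O(M)$ sequential exchanges, which would matter in a network with latency. Third, Lemma 1 requires a common context distribution, so heterogeneous and adversarial contexts are not covered.

## References

Abeille, M., Faury, L. and Calauzènes, C. (2021). Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*.

Amani, S., Lattimore, T., György, A. and Yang, L. F. (2023). Distributed contextual linear bandits with minimax optimal communication cost. *ICML*.

Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A. and Tian, K. (2020). Acceleration with a ball optimization oracle. *NeurIPS*.

Cohen, M. B., Cousins, B., Lee, Y. T. and Yang, X. (2019). A near-optimal algorithm for approximating the John ellipsoid. *COLT*.

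Fan, L., Zhou, R., Tian, C. and Shen, C. (2023). Federated linear bandits with finite adversarial actions. *NeurIPS*.

Faury, L., Abeille, M., Calauzènes, C. and Fercoq, O. (2020). Improved optimistic algorithms for logistic bandits. *ICML*.

Gao, J., Peng, L., Guo, X. and Lian, H. (2026). Renewable Lasso without batch-number constraints: A gradient-enhanced approach. arXiv:2606.11738.

He, J., Wang, T., Min, Y. and Gu, Q. (2022). A simple and provably efficient algorithm for asynchronous federated contextual linear bandits. *NeurIPS*.

Hendrikx, H., Xiao, L., Bubeck, S., Bach, F. and Massoulié, L. (2020). Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*.

Johnson, R. and Zhang, T. (2013). Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*.

Jordan, M. I., Lee, J. D. and Yang, Y. (2019). Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, 114.

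Jun, K.-S., Jain, L., Mason, B. and Nassif, H. (2021). Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*.

Khaled, A. and Jin, C. (2023). Faster federated optimization under second-order similarity. *ICLR*.

Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.

Li, C. and Wang, H. (2022). Communication efficient federated learning for generalized linear bandits. *NeurIPS*.

Ruan, Y., Yang, J. and Zhou, Y. (2021). Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*.

Sawarni, A., Das, N., Barman, S. and Sinha, G. (2024). Generalized linear bandits with limited adaptivity. *NeurIPS*.

Shamir, O., Srebro, N. and Zhang, T. (2014). Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*.

Spielman, D. A. and Srivastava, N. (2011). Graph sparsification by effective resistances. *SIAM Journal on Computing*, 40.

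Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12.

Wang, Y., Hu, J., Chen, X. and Wang, L. (2020). Distributed bandit learning: Near-optimal regret with efficient communication. *ICLR*.

Xiao, L. and Zhang, T. (2014). A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 24.

Yang, H., Xie, H., Liu, X. and Lian, D. (2026). Scaling federated linear contextual bandits via sketching. arXiv:2605.00500.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. *Journal of Machine Learning Research*, 2.

# Supplementary Material

## A Technical proofs

Throughout, $\delta=e^{-10\Lambda}$. We use $e^\Lambda\ge2e\,dKN$ and $1/\kappa\le w(c)\le1$ without comment.

### A.1 Some useful lemmas

**Lemma 1 (Domination by the master).** *Let $H_i(a)=\sum_{s\text{ held by }i}g''(x_s^\top a)x_sx_s^\top$. Each of the following holds with probability at least $1-\delta$.*

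*(a) $H_i\preceq3H_1+\gamma I$ for all $i$.*

*(b) $H_i(a)\preceq3e^2H_1(a)+e\gamma I$ for all $i$ and all $\|a\|\le S$.*

**Proof of Lemma 1.** We use Theorem 3.6 of Tropp (2012). For independent symmetric $d\times d$ matrices $X_s$ and $t>0$, it states that
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_sX_s\Big)\ge\gamma\Big)\le e^{-t\gamma}\operatorname{tr}\exp\Big(\sum_s\log\mathbb Ee^{tX_s}\Big).$$

Fix $i\ne1$. Pair the records of agent $i$ with those of agent 1, and condition on the unordered pairs. Then $H_i-3H_1$ is a sum of independent matrices $X$. Each equals $U-3U'$ or $U'-3U$ with probability $1/2$, for fixed matrices $0\preceq U,U'\preceq I$.

Since $(U-3U')^2\preceq2U+18U'$, we have
$$\mathbb EX=-(U+U'),\qquad\mathbb EX^2\preceq10(U+U').$$
The inequality $e^z\le1+z+z^2$ for $|z|\le1$ gives $\mathbb Ee^{X/10}\preceq I$. Therefore
$$\mathbb P(H_i\not\preceq3H_1+\gamma I)\le de^{-\gamma/10}.\tag{8}$$
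A union bound proves (a).

For (b) we use a perceptron cover, as in Zhang (2002). Given $a$, start from $u=0$. While one of the $2n$ paired covariates satisfies $|x^\top(a-u)|>1$, add $\operatorname{sign}(x^\top(a-u))\,x$ to $u$. Each update lowers $\|a-u\|^2$ by more than 1, so there are at most $S^2$ updates. The final $u$ thus belongs to a set of size at most $(4n+1)^{S^2}\le e^{\Lambda^3}$, and this set depends only on the unordered pairs.

Apply (8) with the weights $g''([x_s^\top u]_S)$ for every $u$ in this set. The total failure probability is at most $Md\,e^{\Lambda^3-\gamma/10}\le\delta$. For the $u$ associated with $a$, these weights are within a factor $e$ of $g''(x_s^\top a)$, by (6). This proves (b). $\square$

**Lemma 2 (Solver with rounded messages).** *Let $\mathcal K$ be compact, convex and contained in the ball of radius $D$. Let the $f_i$ be convex and twice continuously differentiable. Suppose that $M,d,\nu\le D$ and $\|\nabla f_i(0)\|\le D$, and that on $\mathbb R^d$,*
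$$I\preceq P\preceq DI,\qquad\nabla^2\phi_i\preceq P,\qquad\nabla^2F\succeq P/\nu.$$
*For $0<\alpha\le1/2$, run (5) for $O(\log(D/\alpha))$ passes with $O(\log(D/\alpha))$ bits per transmitted coordinate. With probability at least $1-\alpha$, the output is within Euclidean distance $\alpha$ of the minimizer of $F$ on $\mathcal K$. The cost is $O(\nu Md\log^2(D/\alpha))$ bits.*

**Proof of Lemma 2.** Let $\theta^\dagger$ be the minimizer, and define
$$\Phi(\theta)=\phi(\theta)-\phi(\theta^\dagger)-\nabla\phi(\theta^\dagger)^\top(\theta-\theta^\dagger).$$
Strong convexity gives $\|\theta-\theta^\dagger\|_P^2\le2\nu M\Phi(\theta)$. Convexity and smoothness of the $\phi_i$ give
$$\mathbb E_i\|\nabla\phi_i(\theta)-\nabla\phi_i(\theta^\dagger)\|_{P^{-1}}^2\le2\Phi(\theta).$$
The vector $u_t-\nabla\phi(\theta^\dagger)$ is $\nabla\phi_{i_t}(\theta_t)-\nabla\phi_{i_t}(\theta^\dagger)$ minus the centered version of $\nabla\phi_{i_t}(\bar\theta)-\nabla\phi_{i_t}(\theta^\dagger)$. Conditionally on the past, we therefore have
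$$\mathbb E\|u_t-\nabla\phi(\theta^\dagger)\|_{P^{-1}}^2\le4\Phi(\theta_t)+4\Phi(\bar\theta),$$
$$\mathbb E\{u_t-\nabla\phi(\theta^\dagger)\}^\top(\theta_t-\theta^\dagger)\ge\Phi(\theta_t).$$

All transmitted coordinates are $O(D^2)$, and the gradients are $D$-Lipschitz. Hence $O(\log(D/\alpha))$ bits per coordinate make the Euclidean error in $u_t$ at most $\epsilon=\alpha^3/(20D^4)$. This error moves the next iterate by at most $\epsilon/10$ in $\|\cdot\|_P$. The diameter of $\mathcal K$ in that norm is at most $2D^{3/2}$.

The projection is nonexpansive, and $\theta^\dagger=\Pi^P_{\mathcal K}(\theta^\dagger-P^{-1}\nabla\phi(\theta^\dagger)/10)$. It follows that
$$\mathbb E\|\theta_{t+1}-\theta^\dagger\|_P^2\le\|\theta_t-\theta^\dagger\|_P^2-0.16\,\Phi(\theta_t)+0.04\,\Phi(\bar\theta)+0.4D^{3/2}\epsilon.$$
Sum over one pass, and use $\|\bar\theta-\theta^\dagger\|_P^2\le0.04\,\tau\Phi(\bar\theta)$ and the convexity of $\Phi$. The next anchor $\bar\theta'$ satisfies
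$$\mathbb E\Phi(\bar\theta')\le\tfrac12\Phi(\bar\theta)+2.5D^{3/2}\epsilon.$$
Initially $\Phi\le2D^3$. After $p=\lceil\log_2(8D^5/\alpha^3)\rceil$ passes,
$$\mathbb E\|\bar\theta-\theta^\dagger\|^2\le2D^2\big(2D^32^{-p}+5D^{3/2}\epsilon\big)\le\alpha^3.$$
Markov's inequality gives the accuracy. Each pass sends $O(\nu M)$ vectors, which gives the cost. $\square$

Numbers that overflow the word length are truncated. The cost bound thus holds even when the hypotheses of Lemma 2 fail, and the output always lies in $\mathcal K$.

**Lemma 3 (Score bound).** *Condition on the pairs $(x_s,c_s)$, and define*
$$H_*=I+\sum_sg''(z_s)x_sx_s^\top,\qquad\zeta=\sum_s\eta_sx_s-\theta^*.$$
*For fixed $x$, with probability at least $1-(d+1+N)\delta$,*
$$|x^\top H_*^{-1}\zeta|\le b\|x\|_{H_*^{-1}},\qquad\|\zeta\|_{H_*^{-1}}\le b\sqrt d,\qquad\max_s|\eta_s|\le b.$$

**Proof of Lemma 3.** If $\|u\|_{H_*}=1$, then $\|u\|\le1$. Assumption 2 gives $\mathbb E\exp(\pm\sum_s\eta_su^\top x_s)\le e$. Since $|u^\top\theta^*|\le S$,
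$$\mathbb P(|u^\top\zeta|>b)\le2e^{1+S-b}\le\delta.$$
Apply this to the normalized vector $H_*^{-1}x$, when $x\neq0$, and to an $H_*$-orthonormal basis. Likewise, $\mathbb P(|\eta_s|>b)\le2e^{1-b}\le\delta$ for each $s$. $\square$

### A.2 Proof of Theorem 1

There are $O(\Lambda^2)$ solver calls, each costing $O(\Lambda^5Md)$ bits. The final broadcast is cheaper, so the communication bound follows.

In Steps 1–3, we work on $\mathcal V$ and on the events of Lemmas 1 and 3. Let $F$ be the objective in (1) or (2), and put
$$\Delta=\theta^\circ-\theta^*,\qquad G=\int_0^1\nabla^2F(\theta^*+t\Delta)\,dt.$$
At every level $\nabla F(\theta^*)=-\zeta$, so $\nabla F(\theta^\circ)=G\Delta-\zeta$.

**Step 1 (error at level 0).** Since $|x_s^\top\Delta|\le2S$, inequality (6) gives
$$\int_0^1g''(z_s+tx_s^\top\Delta)\,dt\ge g''(z_s)\frac{1-e^{-2S}}{2S}\ge\frac{g''(z_s)}{3S}.$$
Thus $G\succeq H_*/(3S)$. Constrained optimality gives $\Delta^\top G\Delta\le\zeta^\top\Delta$, and so $\|\Delta\|_{H_*}\le3Sb\sqrt d$. Since $H\preceq H_*$, we obtain, for $j=0$,
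$$|x^\top\Delta|\le\beta_j\|x\|_{H^{-1}}.\tag{9}$$

**Step 2 (error at higher levels).** Let $\epsilon=2^{-j}\le1/2$. By (6), the ratio $g''_{c_s,\epsilon}(z)/g''(z_s)$ lies in $[e^{-2\epsilon},e^{2\epsilon}]$ for every real $z$. Hence
$$G\succeq H_*/e,\qquad-4\epsilon H_*\preceq G-H_*\preceq4\epsilon H_*.$$
The equation $G\Delta=\zeta$ first gives $\|\Delta\|_{H_*}\le eb\sqrt d$. In particular, $\|\theta^\circ\|\le D$.

The same equation gives $\Delta=H_*^{-1}\zeta-H_*^{-1}(G-H_*)\Delta$. Therefore
$$|x^\top\Delta|\le\big(b+4\epsilon\|\Delta\|_{H_*}\big)\|x\|_{H_*^{-1}}\le b(1+11\epsilon\sqrt d)\|x\|_{H_*^{-1}}.$$
Since $H\preceq e^{1/2}H_*$ and $11e^{1/4}<15$, inequality (9) follows.

If $g(z)=z^2/2$, then $g_{c,\epsilon}=g$ and $G=H_*=H$, whatever the $c_s$ are. In that case (9) holds with multiplier $b$, without $\mathcal V$.

**Step 3 (accuracy of the solver).** In a given call, let $W_i$ denote $H_i(a)$ if the call comes from line 2 of Algorithm 1, and $H_i$ otherwise. By (6), $W_i/e\preceq\nabla^2f_i\preceq eW_i$ on all of $\mathbb R^d$. Lemma 1 then gives
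$$\nabla^2\phi_i\preceq3e^3W_1+(e^2\gamma+1)I\preceq P.$$
The Hessian of the objective of the call is at least
$$W_1/e+I\succeq P/\nu.$$
Moreover, $I\preceq P\preceq61(n+\gamma)I$ and $\|\nabla f_i(0)\|\le n(5S+b)+\sqrt d$. Lemma 2 therefore applies when $C_1$ is large.

When $C_3$ is large, all calls have accuracy $\alpha\le1/(2N)$, except with total probability $\delta$. This settles (2) and (3), because $\|\xi_k\|\le\sqrt d+m\le D$.

For (1), we use the standard ball-oracle argument (see Carmon et al., 2020). The objective of a call agrees with $F$ on its constraint set, and that set contains $a+(\theta^\circ-a)/(2S)$. Also, $F$ is $D$-Lipschitz on the ball of radius $S$. By convexity, the next point $a'$ satisfies
$$F(a')-F(\theta^\circ)\le\Big(1-\frac1{2S}\Big)\{F(a)-F(\theta^\circ)\}+D\alpha.$$
The final gap is at most $2SD(e^{-C_2\Lambda/2}+\alpha)\le1/(8N^2)$. Since $F$ is 1-strongly convex, the final distance is at most $1/(2N)$. After rounding, at every level,
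$$\|\hat\theta-\theta^\circ\|\le1/N,\qquad\max_k\|\hat\xi_k-\xi_k\|\le1/N.\tag{10}$$

**Step 4 (coverage).** Given the records, $x^\top\xi_k$ is a Rademacher sum with variance $\|x\|_{H^{-1}}^2\le1$. Its fourth moment is at most three times its squared variance. The Paley–Zygmund inequality gives
$$\mathbb P\big(|x^\top\xi_k|\ge\tfrac12\|x\|_{H^{-1}}\big)\ge3/16.$$
Some $k\le q$ has this property, except with probability $e^{-3q/16}\le\delta$. Then (9) and (10) give
$$\rho(x)\ge\beta_j\|x\|_{H^{-1}}+1/N\ge|x^\top(\hat\theta-\theta^*)|.$$
The total failure probability is at most $(d+N+5)\delta\le e^{-8\Lambda}$. This proves (i).

**Step 5 (average width).** Put $u=\sqrt{w(c)}\,x$ for the independent copy $(x,c)$. Since $u^\top H^{-1}u\le1$, the Sherman–Morrison formula and the exchangeability of the $m+1$ pairs give
$$\mathbb E\,u^\top H^{-1}u\le2\,\mathbb E\,u^\top(H+uu^\top)^{-1}u\le\frac{2d}{m+1}.$$
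The second bound in (10) uses neither $\mathcal V$ nor the responses. It holds with probability at least $1-2\delta$, and it implies
$$\rho(x)^2\le8\beta_j^2\Big\{\sum_k(x^\top\xi_k)^2+9/N^2\Big\}.$$
In all cases $\rho(x)^2\le36\beta_j^2$. Hence
$$\mathbb E[w(c)\rho(x)^2]\le8\beta_j^2\Big(\frac{2qd}{m+1}+\frac9{N^2}\Big)+72\beta_j^2\delta\lesssim\frac{\Lambda\beta_j^2d}m.\qquad\square$$

### A.3 Proof of Theorem 2

An epoch has $Q=(J+1)L\lesssim\Lambda^2$ blocks, and there are $O(\Lambda)$ epochs. The communication bound follows from Theorem 1.

Write $m_r=M2^{r-1}$. Within a block, all agents use the same policy, and that policy ignores the rewards of the block. Theorem 1 therefore applies conditionally on the preceding history.

**Step 1 (validity of the intervals).** Say that a block *fails* if, for some action set dealt after the block, an arm pending in that block satisfies $|x^\top(\hat\theta-\theta^*)|>\rho(x)$.

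If no earlier block has failed, then $\mathcal V$ holds in the current block. Indeed, a pending arm in stage $j\ge1$ received its value $c(x)$ in stage $j-1$, with width at most $2^{-j}$. Projection onto $[-S,S]$ does not increase the error. The records with $x=c=0$ satisfy the condition trivially.

A later action set is independent of the current block and of the preceding history. Given that set and the history, its pending arms are fixed and number at most $K$. By Theorem 1(i), the event $\Omega$ that no block fails satisfies
$$\mathbb P(\Omega^c)\le N^2Ke^{-8\Lambda}\le1/N.$$

In Steps 2–4, fix one play in epoch $r+1$, with $r\ge2$. Let $\mathcal X$ be its action set and write $z^*=z^*(\mathcal X)$. We follow the state of this set through the earlier epochs.

**Step 2 (halving).** When an arm is removed, at least half of the pending arms have width at least as large. Its squared width is thus at most twice their average squared width. After $L$ blocks no arm is pending. Setting $\bar\rho_j=0$ when $\mathcal X$ enters stage $j$ inactive, we obtain
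$$\bar\rho_j^2\le2\sum_{\text{blocks of stage }j}\frac1{|\mathcal B|}\sum_{x\in\mathcal B}\rho(x)^2,\tag{11}$$
where an empty average is zero.

Draw a uniform pending arm of $\mathcal X$ together with its value $c(x)$, taking $(0,0)$ if there is none. Given the history before the block, this pair is an independent copy of the recorded pairs. In each block of epoch $r$, Theorem 1(ii) therefore gives
$$\mathbb E\,\frac1{|\mathcal B|}\sum_{x\in\mathcal B}w(c(x))\rho(x)^2\lesssim\frac{\Lambda\beta_j^2d}{m_r}.\tag{12}$$
Since $w\ge1/\kappa$, we get $\mathbb E\bar\rho_j^2\lesssim\kappa\Lambda^2\beta_j^2d/m_r$.

We have $\beta_0^2\lesssim\Lambda^4d$. Since $2^J<8\sqrt d$, we also have $4^j\beta_j^2\lesssim\Lambda^2d$ for $1\le j\le J$. By Markov's inequality,
$$\mathbb P(\mathcal X\text{ becomes inactive in epoch }r)\le\sum_{j=0}^J4^{j+1}\mathbb E\bar\rho_j^2\lesssim\frac{\Lambda^6\kappa d^2}{m_r}.\tag{13}$$
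The same bound holds for epoch $r-1$.

**Step 3 (elimination).** Work on $\Omega$, and consider an epoch up to $r$ throughout which $\mathcal X$ stays active. The vector $\theta^*$ satisfies the constraints in line 3 of Algorithm 2, so $\tilde\theta$ exists. On $\mathcal C$ we have $|x^\top(\tilde\theta-\theta^*)|\le2\bar\rho_J$. By (7), this error is at most $2\Gamma\bar\rho_J$ on $\mathcal A$.

By induction over the epochs, a best arm is never eliminated. Every arm that survives the epoch satisfies
$$z^*-x^\top\theta^*\le8\Gamma\bar\rho_J\le8\sqrt d\,2^{-J-1}\le1.\tag{14}$$

**Step 4 (regret of one play).** Let $\mathcal G$ be the event that $\Omega$ holds and $\mathcal X$ stays active throughout epochs $r-1$ and $r$. From now on, $\bar\rho_J$ refers to epoch $r$.

On $\mathcal G$, inequality (14) for epoch $r-1$ shows that every core arm of epoch $r$ has $|x^\top\theta^*-z^*|\le1$. The value $c(x)$ used in stage $J$ is within 1 of $x^\top\theta^*$. By (6), $g''(z^*)\le e^2w(c(x))$. Since $\beta_J\lesssim\Lambda$, inequalities (11) and (12) give
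$$\mathbb E\big[\mathbf 1_{\mathcal G}\,g''(z^*)\bar\rho_J^2\big]\lesssim\Lambda^4d/m_r.$$

By (6) and (14) for epoch $r$, the regret of the play on $\mathcal G$ is at most $8e\Gamma g''(z^*)\bar\rho_J$. Off $\mathcal G$ it is at most $2S$. The Cauchy–Schwarz inequality and (13) bound its expectation by a constant times
$$\Gamma\Lambda^2\sqrt{\frac{vd}{m_r}}+\frac{\Lambda^7\kappa d^2}{m_r}+\frac SN.\tag{15}$$

**Step 5 (summation).** The first two epochs cost at most $6SQM\lesssim\Lambda^3M$. Epoch $r+1$ contains at most $2Qm_r$ plays, and it starts only if $Qm_r\le N$. The $m_r$ grow geometrically, so $\sum_rQ\sqrt{m_r}\lesssim\sqrt{QN}$. Summing (15) over $O(\Lambda)$ epochs gives
$$R\lesssim\Lambda^3\Gamma\sqrt{vdN}+\Lambda^{10}\kappa d^2+\Lambda^3M.$$

**Step 6 (linear rewards).** In the shorter version, Step 1 holds without $\mathcal V$, and every set remains active. Here $w=1$ and the multiplier is $b$. Inequalities (11) and (12) give $\mathbb E\bar\rho_J^2\lesssim\Lambda^4d/m_r$.

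The first inequality of (14) still holds on $\Omega$, and it bounds the regret of the play directly. Thus (15) holds with $v=1$ and without its second term. Summing as in Step 5 completes the proof. $\square$

### A.4 Proof of Theorem 3

Let $\mathcal X=\{e_k,-e_k\}$, with $k$ uniform on $\{1,\ldots,d\}$. Let $\theta^*=h\sigma$, where $\sigma$ is uniform on $\{\pm1\}^d$ and
$$h=\tfrac18\sqrt{d/(v_0T)}.$$
Then $\|\theta^*\|\le1/8$ and $v\le e^{1/8}v_0$.

**Step 1 (information received by an agent).** Let $Y_i$ be the entire view of agent $i$, including the public seed and its private randomness. Let $B_i$ be the expected number of bits charged to it. We apply the chain rule for mutual information in time order.

The contexts and the agent's own decisions contribute nothing. The messages contribute at most their entropy given the seed, which is at most $B_i$. A reward contributes at most the largest Kullback–Leibler divergence from the law with parameter $\pm h$ to the law with parameter 0. By (6), this is
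$$\max_{z=\pm h}\{g(0)-g(z)+zg'(z)\}\le v_0h^2.$$
Hence $I(\sigma;Y_i)\le B_i+d/64$. The coordinates of $\sigma$ are independent, so
$$\frac1{Md}\sum_{i,k}I(\sigma_k;Y_i)\le\frac1{32}.$$

**Step 2 (regret).** In any round, the arm that agent $i$ would choose from $\{\pm e_k\}$ is a guess of $\sigma_k$ based on its earlier view. The actual index $k$ is independent of that view and of $\sigma$. By Pinsker's inequality, the guess is wrong with probability at least $1/2-\sqrt{I(\sigma_k;Y_i)/2}$. By concavity, the average of this probability over $i$ and $k$ is at least $3/8$.

A wrong guess costs $g'(h)-g'(-h)\ge v_0h$. The regret averaged over $\sigma$ is therefore at least
$$\tfrac38MTv_0h=\tfrac3{64}M\sqrt{v_0dT},$$
and some $\sigma$ has at least this regret. $\square$
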